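# Minimax-Optimal Online Inverse Reinforcement Learning with a Learned Observation Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** A robot that learns from noisy demonstrations must often estimate its own observation model. Arora, Doshi and Banerjee bounded the resulting log-likelihood loss for their online method, RIMEO. Their bound multiplies the error of the observation model by $Lm$, for trajectory length $L$ and $m$ observation features, and assumes that posterior sampling recovers the noise-free feature expectations. We analyze an incremental method that needs no such assumption. When the observation model is estimated from independent scores, the factor $Lm$ becomes $\sqrt m$. When its errors are arbitrary, the factor becomes $m$. Under mild conditions, we prove lower bounds that match up to an absolute constant in all parameters, including the noise rates and the confidence level. We also determine the optimal cost of model error for general observation models, whose features need be neither binary nor independent. Finally, we show that no analysis of RIMEO itself can remove the dependence on $L$.

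**Keywords:** Observation model, Inverse reinforcement learning, Minimax bounds

## 1 Introduction

Inverse reinforcement learning (IRL) infers a reward function from the behavior of an expert. A robot sees that behavior through imperfect sensors. In the onion-sorting task of Arora et al. [1], for instance, a camera may miss a blemish or misplace the sorter's hand. The robot does not know how often this happens. It must estimate the error rates while the demonstrations arrive, and the error of that estimate carries over to the learned reward.

RIMEO [1] addresses this problem within the incremental IRL (I2RL) framework [2], and its main theorem bounds the log-likelihood loss of the learned weights. The theorem leaves two questions open. Does the cost of learning the observation model have to grow with the length of the trajectories? And what can be guaranteed without assuming that the hidden ground truth is imputed accurately?

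We answer both with a method that removes the noise one time step at a time, which we call RIDO (robust incremental IRL with debiased observations). The table compares leading terms for $K$ reward features, effective horizon $H=1/(1-\gamma)$, failure probability $\delta$, and error rates bounded away from $1/2$. The quantity $V$ measures the sensor's noise and is defined in Section 4.

| Source of loss | RIMEO [1] | RIDO |
|---|---|---|
| Model learned from $n_o$ scores | $KH\,Lm\sqrt{\log(Km/\delta)/n_o}$ | $KH\sqrt{m\log(1/\delta)/n_o}$ |
| Model with error $\varepsilon_o$ | $KH\,Lm\,\varepsilon_o$ | $KH\,m\,\varepsilon_o$ |
| $n$ noisy trajectories | $KH(\sqrt{\log(K/\delta)/n}+\varepsilon_s)$, with $\varepsilon_s$ assumed small | $K\sqrt{HV\log(1/\delta)/n}$ |

The number of scores sufficient for a given loss thus falls by a factor of order at least $L^2m$. Each entry of the last column is optimal in the worst case over MDPs, even among batch learners with unlimited computation.

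## 2 Related Work

Robust IRL [3] handles observation noise by expectation-maximization with a known observation model, and uncertain maximum entropy [4] develops this approach further. RIMEO [1] is the closest work to ours. To our knowledge, it gives the only earlier finite-sample likelihood bound for IRL with a learned observation model. More recently, Schlaginhaufen and Kamgarpour [5] proved $O(1/n)$ rates for entropy-regularized IRL from noise-free demonstrations. Wang et al. [6] gave a consistent moment method for inverse optimal control under additive noise of known distribution. Sriraman et al. [7] study the related problem of imitating an expert whose action feedback is corrupted.

Inverting a noise channel to obtain unbiased estimates is an old idea [8]. It underlies loss correction for noisy labels [9, 10], for which van Rooyen and Williamson [11] give upper and lower bounds when the channel is known. Our two-step estimator follows Raghunathan et al. [12], who debias the sufficient statistics of an exponential family, solve a convex program, and derive the asymptotic variance for a known channel. Our contribution is the sharp finite-sample analysis for a *learned* channel, together with the lower bounds. The step from moment error to likelihood loss follows Dudík et al. [13]. The lower bounds use Le Cam's two-point method [14], and one of them adapts a contamination argument from robust statistics [15].

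## 3 Background

Consider a finite MDP whose trajectories have length at most $L$. The reward features $\phi_1,\dots,\phi_K$ take values in $[0,1]$. For $\gamma\in(0,1]$, put
$$f_k(\xi)=\sum_{t\ge0}\gamma^t\phi_k(\langle s,a\rangle_t),\qquad H=\sum_{t=0}^{L-1}\gamma^t\le\min\Big\{L,\frac1{1-\gamma}\Big\}.$$
Maximum entropy IRL [16] uses the trajectory distributions
$$P_\theta(\xi)=\mu(\xi)\,e^{\theta\cdot f(\xi)}/Z(\theta),\qquad\theta\in[0,1]^K,$$
where the known base measure $\mu$ encodes the dynamics.

Suppose that the first $i$ sessions contain $n$ trajectories. Let $\bar\phi$ be the average of $f$ over their ground truths, and let $LL(\theta)=\theta\cdot\bar\phi-\log Z(\theta)+\text{const}$ be the average log likelihood of these ground truths. For the expert's weights $\theta_E\in[0,1]^K$, define
$$\mathrm{Loss}(\theta)=LL(\theta_E)-LL(\theta).\tag{1}$$
Corollary 1 transfers our guarantee to the likelihood of the noisy trajectories and to the KL divergence.

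Throughout, $c,C>0$ are absolute constants that may change from line to line, and $\|X\|_q=(E|X|^q)^{1/q}$ for a random variable $X$. We take $\delta\le1/e$ and write $\lambda=\log(1/\delta)$.

### 3.1 Observation Features

We use the factored observation model of [1]. Each state-action pair has a vector $z\in\{\pm1\}^m$ of observation features and a context $u$, which collects whatever is perceived without error. The learner sees $(u,y)$, where $y_j=-z_j$ with unknown probability $p_j<1/2$ and $y_j=z_j$ otherwise. Given the ground truth, the flips are independent across features, steps and trajectories.

Each reward feature is a function $\phi_k(u,z)$, extended with values in $[0,1]$ to any combinations that do not occur. The pair $(u,z)$ need not determine the state and action.

### 3.2 I2RL and the RIMEO Bound

An I2RL session receives new demonstrations and a statistic that summarizes earlier sessions, and returns weights $\theta^i$. RIMEO estimates $\bar\phi$ by averaging posterior expectations of $f$, computed with its current weights and its learned observation model. Theorem 1 of [1] bounds its log-likelihood loss, with high probability, by
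$$\frac{2K}{1-\gamma}\,(\varepsilon+\varepsilon_s+Lm\,\varepsilon_o).\tag{2}$$
Here $\varepsilon$ is a Hoeffding error for the demonstrations. The term $\varepsilon_o$ is the error of the observation model, assumed to be of order $\sqrt{\log(Km/\delta)/n_o}$ after $n_o$ samples. The term $\varepsilon_s$ is an assumed bound on the distance between posterior-sampled and noise-free feature expectations.

## 4 Learning and Inverting the Observation Model

We consider two ways of obtaining estimates $\hat p_j$.

**(S) Scores.** For each feature $j$, the learner has $n_o$ scores in $[0,1]$ with mean $1-p_j$, and $1-\hat p_j$ is their average. The scores are mutually independent and independent of the demonstrations. Calibrated confidence scores and correctness indicators on labeled frames are examples.

**(E) Bounded error.** The estimates come from any procedure, which may use the demonstrations. The event $\mathcal E=\{\max_j|\hat p_j-p_j|\le\varepsilon_o\}$ has probability at least $1-\delta_o$.

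Under (S), let $\mathcal E$ be the sure event and $\delta_o=0$. The accuracy condition in [1] is stated for entries of the observation model, whereas (E) places it on the feature probabilities. Theorem 3 treats errors in the model itself.

Put $\rho_j=1-2p_j$, $\hat\rho_j=1-2\hat p_j$ and $v_j=\rho_j^{-2}-1$. Three numbers describe the sensor:
$$V=\prod_j(1+v_j)-1,\qquad W=\sum_jv_j,\qquad U=\sum_j\rho_j^{-1}.$$
If all $p_j\le0.3$, as in the simulated experiments of [1], then $W\le5.25m$ and $U\le2.5m$. Define
$$\kappa(q)=\sqrt{\frac{qHV}{n}}+\frac qn,\qquad
\beta(q)=\begin{cases}\sqrt{qW/n_o}+q/n_o&\text{under (S)},\\ \varepsilon_oU&\text{under (E)}.\end{cases}$$

**Multilinear Expansion** We identify a function $\varphi$ on $\{\pm1\}^m$ with its multilinear extension to $\mathbb R^m$. For $I\subseteq[m]$, write $x^I=\prod_{j\in I}x_j$ and $D_I\varphi(w)=w^I\partial_I\varphi(w)$. Taylor's formula is exact for $\varphi$:
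$$\varphi\big(w_1(1+x_1),\dots,w_m(1+x_m)\big)=\sum_{I\subseteq[m]}x^I\,D_I\varphi(w).\tag{3}$$
Each $D_I\varphi$ is multilinear, and $D_I=\prod_{j\in I}D_{\{j\}}$. On the cube, $D_{\{j\}}\varphi(z)$ is half the difference between $\varphi(z)$ and the value at $z$ with bit $j$ flipped. So if $\varphi$ maps the cube into an interval of length one, then $|D_I\varphi|\le1/2$ on the cube for all $I\ne\emptyset$.

Since $E[y_j/\rho_j\mid z]=z_j$, the value $\varphi(y/\rho)$, with coordinatewise division, is an unbiased estimate of $\varphi(z)$. By (3), using $\hat\rho$ in place of $\rho$ adds a polynomial in the variables $\eta_j=\rho_j/\hat\rho_j-1$. The next lemma bounds all $2^m-1$ of its terms together. Under (S), their cancellation produces the factor $\sqrt m$.

LEMMA 1 (MODEL ERROR). *Let $q\ge2$ be even and $\beta=\beta(q)\le1/4$. Let $X_I$, for $\emptyset\ne I\subseteq[m]$, be functions of the demonstrations with $\|X_I\|_q\le M$. There is an event $\mathcal G$, on which all $\hat\rho_j>0$, such that*
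$$\Big\|\mathbb 1_{\mathcal G}\sum_{I\ne\emptyset}\eta^IX_I\Big\|_q\le9M\beta.$$
*Under (S), $P(\mathcal G^c)\le(4\beta)^q$. Under (E), $\mathcal G=\mathcal E$.*

## 5 Debiased Incremental IRL

### 5.1 The RIDO Method

Between sessions, RIDO keeps the counts $n$ and $n_o$, the estimates $\hat p$, and the discounted histogram
$$N(u,y)=\sum_{\text{trajectories}}\ \sum_t\gamma^t\,\mathbb 1\{(u_t,y_t)=(u,y)\}.$$
The number of stored values does not grow with $n$. Session $i$ updates them and computes
$$\hat\phi_k=\operatorname{clip}_{[0,H]}\Big(\frac1n\sum_{u,y}N(u,y)\,\phi_k(u,y/\hat\rho)\Big),\qquad
\theta^i\in\arg\max_{\theta\in[0,1]^K}\big\{\theta\cdot\hat\phi-\log Z(\theta)\big\}.\tag{4}$$
Any nonpositive $\hat\rho_j$ is replaced by 1 in (4).

The values $\phi_k(u,y/\hat\rho)$ can be tabulated by fast Walsh–Hadamard transforms, in time $O(m)$ per entry of the table of $\phi_k$. The maximization is the concave program of noise-free maximum entropy IRL. The newest observation model is applied to all past data, so poor estimates in early sessions have no lasting effect.

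### 5.2 Convergence Properties of RIDO

Proofs of the upper bounds are in Appendix A. Lemma 2 and Theorem 1 hold for arbitrary ground-truth trajectories.

LEMMA 2 (CONSTRAINT BOUND). *For every $k$ and every even $q\ge2$,*
$$\big\|\mathbb 1_{\mathcal E}(\hat\phi_k-\bar\phi_k)\big\|_q\le C\big(\kappa(q)+H\beta(q)\big).$$

This leads to our main result.

THEOREM 1 (CONFIDENCE). *Let $\mathcal B(p)=K\min\{H,\ \kappa(\lambda)+H\beta(\lambda)\}$. With probability at least $1-\delta-\delta_o$,*
$$\mathrm{Loss}(\theta^i)\le\max_{\theta\in[0,1]^K}LL(\theta)-LL(\theta^i)\le C\,\mathcal B(p).$$
*In particular, under (S),*
$$\mathrm{Loss}(\theta^i)\le CK\Big(\sqrt{\frac{HV\lambda}{n}}+H\sqrt{\frac{W\lambda}{n_o}}+\frac\lambda n+\frac{H\lambda}{n_o}\Big).$$

For $\gamma<1$, the bound is uniform in $L$. If $\phi_k$ depends on only some of the observation features, the same proof applies with $V,W,U$ computed over those features alone. For rewards built from predicates of bounded size, $m$ therefore disappears as well.

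COROLLARY 1 (OTHER LIKELIHOODS). *Suppose that the ground-truth trajectories are i.i.d. from $P_{\theta_E}$. Let $Q_\theta$ be the distribution of an observed trajectory $\xi_o$ under $P_\theta$ and the true sensor. With probability at least $1-2\delta-\delta_o$, both*
$$KL(P_{\theta_E}\|P_{\theta^i})\qquad\text{and}\qquad\frac1n\sum_{\xi_o}\log\frac{Q_{\theta_E}(\xi_o)}{Q_{\theta^i}(\xi_o)}$$
*are at most $C\mathcal B(p)+CKH(K\log(n+1)+\lambda)/n$.*

The quantity $V$ has no counterpart in (2), where the difficulty of denoising is absorbed by the assumption on $\varepsilon_s$. Theorem 2 shows that $V$ cannot be avoided for the loss (1).

On instances where that assumption holds, the two methods can be combined. Given upper bounds below $1/2$ on the $p_j$, Lemma 2 with $q$ of order $\log(K/\delta)$ gives simultaneous confidence intervals for the $\bar\phi_k$. Project RIMEO's estimates onto these intervals. Whenever the intervals cover, each resulting error is at most the smaller of RIMEO's error and the interval's length.

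## 6 Hard Instances

We now compare RIDO with all other learners. A learner may be any randomized function of the MDP, the observed trajectories and the scores or estimates, with output in $[0,1]^K$. The lower bounds in Theorems 2 and 3 assume $\gamma\in[1/2,1]$, $L\ge2$ and $\delta\le1/100$. Their experts follow $P_{\theta_E}$ exactly, and their reward features are binary. Proofs are in Appendix B.

THEOREM 2 (OPTIMALITY). *Fix $K\ge1$ and $p\in[0,1/2)^m$, and let $nH\min\{1,V\}\ge C\lambda$. Under (S), suppose that $n_oW\ge\lambda$ and $\max_jv_j\le0.9W$. Under (E), suppose that $\max_j\rho_j^{-1}\le0.9U$.*

*Then there are an MDP and two pairs $(\theta_E,p')$, each with $\mathcal B(p')\le C\mathcal B(p)$, with the following property. For every learner, on at least one of the pairs, its output $\hat\theta$ satisfies*
$$\min\big\{\mathrm{Loss}(\hat\theta),\ KL(P_{\theta_E}\|P_{\hat\theta})\big\}\ge c\,\mathcal B(p)$$
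*with probability greater than $\delta$.*

The sample-size conditions ask, roughly, that the data contain some sensor errors. The balance conditions hold, for example, when the two largest flip rates are equal.

**General Observation Models:** Arora et al. list binary features and feature independence among the limitations of their method. To remove both, let $z$ and $y$ range over arbitrary finite sets, with $y\sim O(\cdot\mid z)$ independently at each step. Define
$$\sigma(O)=\min\Big\{\|\nu O\|_1:\ \|\nu\|_1=1,\ \sum_z\nu(z)=0\Big\},$$
a form of the observability constant of Even-Dar et al. [17].

The learner has a stochastic matrix $\hat O$, independent of the demonstrations, whose rows are within total variation distance $\varepsilon_o\le1$ of those of $O$. For each $k$ and $u$, it finds by linear programming a function $g_k(u,\cdot)$ of least range such that $\hat Og_k(u,\cdot)=\phi_k(u,\cdot)$, and takes zero if none exists. It then uses $g_k(u,y)$ in place of $\phi_k(u,y/\hat\rho)$ in (4).

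THEOREM 3 (GENERAL MODELS).

*(a) If $\sigma=\sigma(O)>0$, then with probability at least $1-\delta$,*
$$\mathrm{Loss}(\theta^i)\le CK\min\Big\{H,\ \frac{\sqrt{H\lambda/n}+H\varepsilon_o}{\sigma}\Big\}.$$

*(b) Let $\hat O$ be any model with $\sigma=\sigma(\hat O)>0$, and let $nH\varepsilon_o^2\ge C\lambda$. There are an MDP and two pairs $(\theta_E,O)$, with $O$ within $\varepsilon_o$ of $\hat O$ and $\sigma(O)\ge\sigma/2$, such that every learner, on at least one pair, has loss at least $cKH\min\{1,\varepsilon_o/\sigma\}$ with probability greater than $\delta$.*

Part (a) is thus tight around every such observation model whenever model error is the dominant term.

**Posterior Imputation:** Our last result shows that a change of method was needed to remove $L$.

PROPOSITION 1 (DEPENDENCE ON LENGTH). *Fix $K$, $n$, $\delta$, $\gamma<1$, $m=1$, and any distinct $p,\hat p\in(0,1/2)$. For all large enough $L$, there is an instance with the following property. Let $\hat\phi$ average the posterior expectations of $f$, computed with $\hat p$ and with any weights in $[0,1]^K$, which may vary between trajectories. Then with probability at least $1-\delta$, the maximizer in (4) satisfies $KL(P_{\theta_E}\|P_{\theta^i})\ge KH/4-\log2$.*

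On long trajectories, an arbitrarily small model error can therefore drive posterior imputation to the largest possible order of divergence.

## 7 Conclusion

We determined the worst-case likelihood loss of online maximum entropy IRL with a learned observation model. Debiasing each step separately attains it with a fixed-size summary and one concave program per session. The cost of noisy demonstrations is governed by a product over the observation features, while the cost of learning the sensor is governed by a sum.

**Limitations:** The lower bounds concern learners that output reward weights and are scored on ground-truth trajectories. We do not claim optimality for the likelihood of the noisy trajectories, or for the model-error term when one feature carries almost all the noise. The hard MDPs use repeated reward features and depend on the sample sizes, so a fixed well-conditioned MDP may allow faster rates. As in [1], the noise is independent over time. We have not evaluated RIDO experimentally.

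## Appendix A: Proofs of the Upper Bounds

We use two standard facts [18] about a sum $X$ of independent centered variables, for $q\ge2$.

- **Bernstein.** If the summands are bounded by $b$ and have total variance at most $s^2$, then $P(|X|>x)\le2\exp(-x^2/(2s^2+2bx/3))$ and $\|X\|_q\le C(s\sqrt q+bq)$.
- **Hoeffding.** If the summands lie in intervals of lengths $b_l$, then $\|X\|_q\le C(q\sum_lb_l^2)^{1/2}$.

### A.1 Proof of Lemma 1

Put $x_j=1-\hat\rho_j/\rho_j$, so that $\eta_j=x_j/(1-x_j)$.

*Case (E).* On $\mathcal E$ we have $|x_j|\le2\varepsilon_o/\rho_j\le1/2$, and hence $|\eta_j|\le4\varepsilon_o/\rho_j$. By Minkowski's inequality, the norm is at most
$$M\Big(\prod_j(1+4\varepsilon_o/\rho_j)-1\Big)\le M(e^{4\beta}-1)\le7M\beta.$$

*Case (S).* Let $\mathcal G=\{\max_j|x_j|\le1/2\}$, and set
$$R=\frac1{4\beta}\ge1,\qquad a=2qR,\qquad b_j=\frac{a^2v_j}{n_o}.$$
Then $\sum_jb_j=q^2W/(4\beta^2n_o)\le q/4$.

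Each $x_j$ is an average of $n_o$ independent centered variables, with variance at most $v_j$ and absolute value at most $2/\rho_j\le2(1+\sqrt W)$. Since $q\le n_o$,
$$\frac{2a(1+\sqrt W)}{n_o}=\frac{q(1+\sqrt W)}{n_o\beta}\le1.$$
The inequality $e^w\le1+w+w^2$ for $|w|\le1$ therefore gives
$$E\cosh(ax_j)\le e^{b_j}.\tag{5}$$
On $\mathcal G^c$ we have $\prod_j\cosh(ax_j)\ge e^{qR}/2$. Independence and Markov's inequality give $P(\mathcal G^c)\le2e^{q/4-qR}\le R^{-q}$, where the last step uses $e^R\ge eR$.

Now define
$$\tilde\eta_j=x_j+\mathbb 1\{|x_j|\le1/2\}\frac{x_j^2}{1-x_j},\qquad F=\sum_{I\ne\emptyset}\tilde\eta^IX_I.$$
The $\tilde\eta_j$ agree with the $\eta_j$ on $\mathcal G$. They are independent of one another and of the $X_I$, and they satisfy $|\tilde\eta_j|\le2|x_j|$ and $|E\tilde\eta_j|\le2v_j/n_o$.

Expand $F^q$ over tuples $(I_1,\dots,I_q)$ of nonempty sets, and let $d_j$ count the sets that contain $j$. Hölder's inequality gives $|E\prod_lX_{I_l}|\le M^q$. Since $\sum_jd_j\ge q$, we have $R^q\le\prod_jR^{d_j}$. Extending the resulting sum of nonnegative terms to all tuples of subsets yields
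$$R^q\,EF^q\le M^q\prod_j\sum_{d=0}^q\binom qdR^d\,|E\tilde\eta_j^d|.$$
Use $\binom qd\le q^d/d!$, the bound $e^{|w|}-1-|w|\le2(\cosh w-1)$, and (5). The $j$th factor is then at most
$$1+\frac{av_j}{n_o}+\sum_{d\ge2}\frac{E|ax_j|^d}{d!}\le1+b_j+2(e^{b_j}-1)\le e^{3b_j}.$$
As $q$ is even, $\|F\|_q\le Me^{3/4}/R\le9M\beta$. ∎

### A.2 Proof of Lemma 2

Condition on the ground truth, and write $\kappa=\kappa(q)$ and $\beta=\beta(q)$. The error never exceeds $H$, so we may assume $\kappa\le H$ and $\beta\le1/4$. In particular, $q\le nH$.

Let $\varphi(u,z)$ take values in an interval of length one on the cube. Summing over all steps of all trajectories, define
$$\Phi[\varphi]=\frac1n\sum\gamma^t\varphi(u_t,y_t/\rho),\qquad\bar\Phi[\varphi]=\frac1n\sum\gamma^t\varphi(u_t,z_t).$$
At a given step, $y_j/\rho_j=z_j(1+e_j)$, where the $e_j$ are independent with mean zero and variance $v_j$. The products $e^I$ are orthogonal. By (3), $\varphi(u,y/\rho)$ has mean $\varphi(u,z)$ and variance
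$$\sum_{I\ne\emptyset}\big(D_I\varphi(u,z)\big)^2v^I\le V/4.$$
Moreover,
$$\varphi(u,y/\rho)=\sum_{z'\in\{\pm1\}^m}\varphi(u,z')\prod_j\frac{1+z_j'y_j/\rho_j}{2}.$$
These weights sum to one, and their absolute values sum to $\prod_j\rho_j^{-1}=\sqrt{1+V}$. Hence $|\varphi(u,y/\rho)-\varphi(u,z)|\le1+\sqrt V$. Since $\sum_t\gamma^{2t}\le H$ and $q\le nH$, Bernstein's inequality gives
$$\|\Phi[\varphi]-\bar\Phi[\varphi]\|_q\le C\Big(\sqrt{\frac{qHV}n}+\frac{q(1+\sqrt V)}n\Big)\le C\kappa.\tag{6}$$

On $\mathcal G$ we have $y_j/\hat\rho_j=(y_j/\rho_j)(1+\eta_j)$. By (3), the estimate before clipping equals
$$\Phi[\phi_k]+\sum_{I\ne\emptyset}\eta^I\,\Phi[D_I\phi_k].$$
By (6), the first term is within $C\kappa$ of $\bar\phi_k$ in $q$-norm, and $\|\Phi[D_I\phi_k]\|_q\le H/2+C\kappa\le CH$. Lemma 1 bounds the contribution of the second term by $CH\beta$. Clipping cannot increase the error, because $\bar\phi_k\in[0,H]$. Finally, the event $\mathcal E\setminus\mathcal G$ contributes at most $H\,P(\mathcal E\setminus\mathcal G)^{1/q}\le4H\beta$. ∎

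### A.3 Proof of Theorem 1

For every $\theta\in[0,1]^K$, the optimality of $\theta^i$ in (4) gives
$$LL(\theta)-LL(\theta^i)\le(\theta-\theta^i)\cdot(\bar\phi-\hat\phi)\le\sum_k|\bar\phi_k-\hat\phi_k|\le KH.\tag{7}$$
Let $q$ be the least even integer with $q\ge\lambda$, so that $q\le3\lambda$. By Minkowski's inequality and Lemma 2, the variable $X=\mathbb 1_{\mathcal E}\sum_k|\bar\phi_k-\hat\phi_k|$ satisfies $\|X\|_q\le CK(\kappa(\lambda)+H\beta(\lambda))$. Markov's inequality gives $P(X>e\|X\|_q)\le e^{-q}\le\delta$, and $P(\mathcal E^c)\le\delta_o$. ∎

### A.4 Proof of Corollary 1

Let $\ell_\theta$ be either $\log(P_{\theta_E}/P_\theta)$ or $\log(Q_{\theta_E}/Q_\theta)$, with expectation $\Delta_\theta$ and sample mean $\hat\Delta_\theta$. Each partial derivative of $\ell_\theta$ in $\theta$ is a difference of two numbers in $[0,H]$. So $\ell_\theta$ is $H$-Lipschitz in the $\ell_1$ norm, and $|\ell_\theta|\le M:=KH$.

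For $|x|\le M$ we have $x^2\le(2+M)(e^{-x}-1+x)$. Since $Ee^{-\ell_\theta}=1$ and $M\ge1$, it follows that $E\ell_\theta^2\le3M\Delta_\theta$. With $\zeta=1/(6M)$, this gives
$$Ee^{\pm\zeta\ell_\theta}\le\exp(\pm\zeta\Delta_\theta+\zeta\Delta_\theta/2).$$
Apply Chernoff's bound at each point of the grid $\{0,1/n,\dots,1\}^K$, and extend by the Lipschitz property. With probability at least $1-\delta$, for both choices of $\ell$ and all $\theta$,
$$|\hat\Delta_\theta-\Delta_\theta|\le\Delta_\theta/2+\Gamma,\qquad\Gamma=CM(K\log(n+1)+\lambda)/n.$$
The first choice gives $KL(P_{\theta_E}\|P_{\theta^i})\le2\,\mathrm{Loss}(\theta^i)+2\Gamma$. For the second, data processing gives $\hat\Delta_{\theta^i}\le\frac32KL(P_{\theta_E}\|P_{\theta^i})+\Gamma$. Theorem 1 completes the proof. ∎

### A.5 Proof of Theorem 3(a)

Condition on $\hat O$ and the ground truth. By (7), we may assume $\varepsilon_o\le\sigma/4$. Then $\sigma(\hat O)\ge\sigma-2\varepsilon_o\ge\sigma/2$.

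Fix $\varphi=\phi_k(u,\cdot)$. Every zero-sum vector $\nu$ satisfies
$$|\langle\nu,\varphi\rangle|\le\|\nu\|_1/2\le\|\nu\hat O\|_1/\sigma.$$
By the Hahn–Banach theorem, some $g$ with $\|g\|_\infty\le1/\sigma$ satisfies $\langle\nu\hat O,g\rangle=\langle\nu,\varphi\rangle$ for all such $\nu$. Thus $\hat Og-\varphi$ is constant. Subtracting this constant from $g$ shows that $g_k(u,\cdot)$ exists and has range at most $2/\sigma$.

The bias at each step is therefore at most $2\varepsilon_o/\sigma$. Hoeffding's inequality gives $\|\hat\phi_k-\bar\phi_k\|_q\le C(\sqrt{qH/n}+H\varepsilon_o)/\sigma$. Conclude as in A.3. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 A Pair of Experts

Let $h$ be the largest even integer not exceeding $\min\{L,1/(1-\gamma)\}$. Then $h\ge H/2$. For $t<h$ we have $\gamma^t\ge(1-1/h)^{h-1}\ge1/e$, so also $h\le eH$.

Trajectories have length $h$, and the context is the time $t$. For each $t$, take distributions $\nu_t^0,\nu_t^1$ for $z$ with disjoint supports. All $K$ reward features equal the indicator $\phi$ of the support of $\nu_t^1$. Under $\mu$, the $z_t$ are independent mixtures of $\nu_t^0$ and $\nu_t^1$, which is realized by an MDP with states $(t,z_t)$. Under $P_\theta$ they remain independent mixtures, and the log-odds of $\{\phi=1\}$ increase by $\gamma^t\sum_k\theta_k$.

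The two experts are $\theta_E=\mathbf 0$ and $\theta_E=\mathbf 1$. The *rare event* at time $t$ is $\{\phi=1\}$ for even $t$ and $\{\phi=0\}$ for odd $t$. Given $r_t\in(0,1/2]$, choose $\mu$ so that this event has probability $r_t$ under expert $\mathbf 1$ for even $t$, and under expert $\mathbf 0$ for odd $t$. Under the other expert, its probability is $r_t'=r_t^{(\gamma^tK)}$, where
$$r^{(g)}=\frac{re^{-g}}{1-r+re^{-g}}.$$
For $r\le1/2$ and $g\ge0$,
$$r-r^{(g)}=\frac{r(1-r)(1-e^{-g})}{1-r+re^{-g}}\ge\frac r2(1-e^{-g}).\tag{8}$$
In particular, $r_t-r_t'\ge0.15\,r_t$.

LEMMA 3 (TWO EXPERTS). *Suppose that $\tau/4\le r_t\le4\tau$ for all $t<h$, and that $nh\tau\ge C\lambda$. Pair each expert with a sensor so that the two distributions of the learner's data have KL divergence at most $\lambda/2$. Then for every learner, under one of the two pairs, both $\mathrm{Loss}(\hat\theta)$ and $KL(P_{\theta_E}\|P_{\hat\theta})$ are at least $cKh\tau$ with probability greater than $\delta$.*

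*Proof.* Let $\hat s=\sum_k\hat\theta_k$. Say that the learner errs if $\hat s\le K/2$ under expert $\mathbf 1$, or if $\hat s>K/2$ under expert $\mathbf 0$. The Bretagnolle–Huber inequality [14] states that the two error probabilities of any test sum to at least $\frac12e^{-KL}$. So under one pair, the learner errs with probability at least $\sqrt\delta/4\ge2.5\delta$.

When it errs, there are $h/2$ times at which the rare event has probability $r_t$ under the expert and $r_t^{(g)}$ under $\hat\theta$, for some $g\ge K/(2e)$. By (8), the Bernoulli divergence at each such time is
$$r_tg+\log(1-r_t+r_te^{-g})=\int_0^g\big(r_t-r_t^{(x)}\big)dx\ge\frac{r_t}2\int_0^g(1-e^{-x})\,dx\ge c\,r_tK.$$
Divergences add over time, so $KL(P_{\theta_E}\|P_{\hat\theta})\ge c_0Kh\tau$ for an absolute constant $c_0>0$.

For the empirical loss,
$$\mathrm{Loss}(\hat\theta)=KL(P_{\theta_E}\|P_{\hat\theta})+(\theta_E-\hat\theta)\cdot(\bar\phi-E\bar\phi)\ge KL(P_{\theta_E}\|P_{\hat\theta})-K|\bar\phi_1-E\bar\phi_1|.$$
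The variable $n(\bar\phi_1-E\bar\phi_1)$ is a sum of independent centered terms bounded by one, with total variance at most $4nh\tau$. By Bernstein's inequality, $|\bar\phi_1-E\bar\phi_1|>c_0h\tau/2$ has probability at most $2e^{-cnh\tau}\le\delta$. Both bounds therefore hold with probability at least $1.5\delta$. ∎

### B.2 Proof of Theorem 2

**Parity features.** For each $t$, we will choose a nonempty set $J(t)\subseteq[m]$. Let $\nu_t^0,\nu_t^1$ be uniform on the two level sets of the parity $z^{J(t)}$, labeled so that the rare event is $\{z^{J(t)}=-1\}$. If this event has probability $r$, the observation has distribution
$$P(y)=2^{-m}\Big(1+(1-2r)\,y^{J(t)}\prod_{j\in J(t)}\rho_j\Big).\tag{9}$$
Given $\tau\in(0,1]$, choose $r_t\in(0,1/2)$ so that
$$1-2r_t=e^{-\tau}(1-2r_t').\tag{10}$$
This is possible because $(1-2r)/(1-2r^{(g)})$ moves continuously from 1 to 0 as $r$ moves from 0 to $1/2$. Equation (10) gives $r_t\ge(1-e^{-\tau})/2\ge\tau/4$ and $2(r_t-r_t')\le\tau$. With (8), the latter gives $r_t\le4\tau$.

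We will use the fact that two $\pm1$ variables with means $a$ and $b$ satisfy
$$KL\le\chi^2=(a-b)^2/(1-b^2).\tag{11}$$

**Choice of $\tau$.** Put
$$\tau_1=\min\Big\{1,\sqrt{\frac{V\lambda}{2nh}}\Big\},\qquad
\tau_2=\begin{cases}\min\{1,\sqrt{W\lambda/(80n_o)}\}&\text{under (S)},\\ \min\{1,\varepsilon_oU/10\}&\text{under (E)},\end{cases}$$
and let $\tau=\max\{\tau_1,\tau_2\}$. The sample-size conditions give $nh\tau\ge nh\tau_1\ge C\lambda$. They also imply that the terms $\lambda/n$ and $\lambda/n_o$ in $\mathcal B(p)$ are dominated by the corresponding square roots. Hence
$$c\,\mathcal B(p)\le Kh\tau\le C\,\mathcal B(p).\tag{12}$$
It remains to meet the divergence condition of Lemma 3.

**Case $\tau=\tau_1$.** Take $J(t)=[m]$, and give both experts the sensor $p$. The scores have the same distribution under both pairs. Under (E), give the learner $\hat p=p$. By (9), the observation is uniform given its parity. By (11) and $\prod_j\rho_j^2=1/(1+V)$, each step contributes divergence at most $\tau^2/V$. The total is at most $nh\tau^2/V\le\lambda/2$.

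**Case $\tau=\tau_2$.** Give feature $j$ the weight $w_j=v_j$ under (S), and $w_j=1/\rho_j$ under (E). Assign the features one at a time to the lighter of two blocks $J_0,J_1$. The block weights then differ by at most $\max_jw_j$, so each block has at least $1/20$ of the total. For $j\in J_b$, put
$$\theta\text{-independent shifts}\quad d_j=\frac{\tau\,w_j}{\sum_{l\in J_b}w_l}.$$
The $d_j$ sum to $\tau$ on each block.

Take $J(t)=J_1$ for even $t$ and $J(t)=J_0$ for odd $t$. The sensor of expert $\mathbf 0$ replaces $\rho_j$ by $\rho_je^{-d_j}$ on $J_1$, and the sensor of expert $\mathbf 1$ does so on $J_0$. By (9) and (10), the observed trajectories have exactly the same distribution under the two pairs.

Under (S), let the scores be Bernoulli. By (11), each score of feature $j$ contributes divergence at most $d_j^2/v_j$, or zero if $v_j=0$. The total is at most $40n_o\tau^2/W\le\lambda/2$.

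Under (E), give the learner $\hat p=p$ in both cases, so that the divergence is zero. This estimate is admissible, because $d_j\le2\varepsilon_o/\rho_j$ and each flip rate changes by at most $\rho_jd_j/2\le\varepsilon_o$.

Finally, since $\tau\le1$, both modified sensors satisfy
$$V'\le e^2V+7\tau,\qquad W'\le e^2W+7\tau,\qquad U'\le eU.$$
The inequalities $\sqrt{H\tau\lambda/n}\le H\tau+\lambda/n$ and $\sqrt{\tau\lambda/n_o}\le\tau+\lambda/n_o$, together with (12), give $\mathcal B(p')\le C\mathcal B(p)$.

In both cases, Lemma 3 and (12) complete the proof. ∎

### B.3 Proof of Theorem 3(b)

Normalize the positive and negative parts of a minimizer in the definition of $\sigma(\hat O)$. This gives distributions $\nu^0,\nu^1$ with disjoint supports such that
$$(\nu^1-\nu^0)\hat O=\sigma(\omega^1-\omega^0)$$
for some distributions $\omega^0,\omega^1$ on observations. Use $\nu^0,\nu^1$ at every time.

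Let $\tau=\min\{1/8,\varepsilon_o/\sigma\}$. By (8) and continuity, we can choose $r_t\le1/2$ with $r_t-r_t'=\tau/2$, and then $\tau/2\le r_t\le4\tau$. At every time, the distribution of $z_t$ under expert $\mathbf 1$ minus that under expert $\mathbf 0$ equals $\frac\tau2(\nu^1-\nu^0)$.

Define $\epsilon$ by $\epsilon/(1-\epsilon)=\tau\sigma/2$. For $b\in\{0,1\}$, pair the expert $b\mathbf 1$ with the model
$$O^b(\cdot\mid z)=(1-\epsilon)\hat O(\cdot\mid z)+\epsilon\,\omega^{1-b}.$$
Its rows are within $\epsilon\le\varepsilon_o$ of those of $\hat O$, and $\sigma(O^b)=(1-\epsilon)\sigma\ge\sigma/2$. At each step, the two distributions of the observation differ by
$$\big((1-\epsilon)\tau\sigma/2-\epsilon\big)(\omega^1-\omega^0)=0.$$
The steps are independent, so the learner's data have the same distribution under both pairs. Since $\sigma\le1$ and $\varepsilon_o\le1$, we have $nh\tau\ge nH\varepsilon_o^2/16$. Lemma 3 now applies. ∎

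### B.4 Proof of Proposition 1

Let $h'=\lceil1/(1-\gamma)\rceil$ and $G=\sum_{t<h'}\gamma^t\ge H/2$. The context is the time. The state also contains a hidden sign $w$, which is uniform under $\mu$ and constant along the trajectory.

For $t<h'$, let $z_t=w$ and let every reward feature be $\mathbb 1\{z_t=1\}$. For $h'\le t<L$, the reward features vanish, and the $z_t$ are independent given $w$. Their mean is $\rho/2$ if $w=1$ and $\hat\rho/2$ if $w=-1$. Take $\theta_E=\mathbf 0$.

According to the learned model, the late observations have mean $a_+=\rho\hat\rho/2$ if $w=1$ and $a_-=\hat\rho^2/2$ if $w=-1$. Each of them adds
$$\log\frac{1+a_+y_t}{1+a_-y_t}$$
to the posterior log-odds of $w=1$. The expectation of this increment is an affine function of the true mean of $y_t$. It is positive at $a_+$, where it is a KL divergence, and its slope has the sign of $\rho-\hat\rho$. The true mean is $a_+$ if $w=-1$, and $a_++\rho(\rho-\hat\rho)/2$ if $w=1$. The expected increment is therefore positive for both values of $w$.

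The weights and the first $h'$ observations change the log-odds by an amount bounded independently of $L$. By the law of large numbers, the posterior probability of $w=1$ tends to one as $L\to\infty$, on all $n$ trajectories and uniformly over the weights.

So for large $L$, with probability at least $1-\delta$, every $\hat\phi_k$ exceeds $Ge^{KG}/(1+e^{KG})$. This is the largest value of $\partial_k\log Z$ on $[0,1]^K$, so the maximizer in (4) is $\theta^i=\mathbf 1$. Its divergence is
$$KL(P_{\mathbf 0}\|P_{\mathbf 1})=\log\cosh(KG/2)\ge KH/4-\log2.\qquad∎$$
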